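\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\T}{{\rm T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{Preconditioning block lower triangular Toeplitz systems\\
with noncommuting blocks by real positive definite solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider block lower triangular Toeplitz systems with $N$ real symmetric blocks that need not commute and with a positive definite diagonal block. The system is symmetrized by time reversal and solved by MINRES. We ask when transforms in time and one parallel round of real positive definite solves in space give a convergence rate independent of the system size. The answer depends on the phase spread $\vartheta$ of the symbol, which measures the opening of its numerical range over the unit disc. If $\vartheta<\pi$, we construct a preconditioner with $2N$ solves and condition number at most $(1+O(\alpha))\sec^2(\vartheta/2)$, where the small parameter $\alpha$ is independent of the system. The bound is below $2.09$ for $\alpha=1/100$ whenever the subdiagonal blocks are negative semidefinite and nondecreasing and the sum of all blocks is positive semidefinite. If the partial sums of the blocks are moments of a positive semidefinite matrix measure on $[0,1]$, then $N$ solves give condition number at most $\sqrt2$. Conversely, consider the systems formed from fixed scalar kernels and arbitrary positive semidefinite spatial matrices, and additive preconditioners of the above type whose temporal factors depend only on the kernels and are subexponentially conditioned. Their worst-case condition number is asymptotically at least $\sec(\vartheta/2)$, and it is unbounded if $\vartheta\ge\pi$. In this class, therefore, $\vartheta<\pi$ is necessary and sufficient and the constant $\sqrt2$ is optimal.
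\end{abstract}

\section{Introduction}
Let
\begin{equation}\label{eq:system}
\cA\mathbf u=\mathbf f,\qquad
\cA=\begin{bmatrix}
A_0&&&\\ A_1&A_0&&\\ \vdots&\ddots&\ddots&\\ A_{N-1}&\cdots&A_1&A_0
\end{bmatrix},
\end{equation}
be a block lower triangular Toeplitz (BLTT) system with real symmetric $M\times M$ blocks and $A_0$ positive definite. Such a system collects all time steps of an evolutionary equation with time-independent coefficients on a uniform time grid. It is block dense when the equation has memory.

Reversing the order of the block rows makes \eqref{eq:system} symmetric, so that MINRES applies and its convergence is controlled by eigenvalues. This idea is due to Pestana and Wathen \cite{PW}, and McDonald, Pestana and Wathen \cite{MPW} carried it over to all-at-once systems. Lin and Hon \cite{LH} and Li, Lin, Hon and Wu \cite{LLHW} then introduced the absolute-value block $\alpha$-circulant preconditioner $(\mathcal C_\alpha^{1/2})^\T\mathcal C_\alpha^{1/2}$, where $\mathcal C_\alpha$ is a block $\alpha$-circulant approximation of $\cA$. In \cite{LLHW}, a size-independent rate is proved when the blocks commute, a block diagonal dominance condition holds, and $\alpha$ is below a threshold that depends on $\cA$.

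Commutativity matters for the algorithm as well as for the proof, because the square root is computed in a common eigenbasis of the blocks. With one mass matrix and one stiffness matrix, such a basis exists after a congruence, although it is seldom fast. With three or more spatial matrices it generally does not exist. This is the situation for subdiffusion whose order varies in space, and for viscoelastic materials with several relaxation kernels. What one does have for these problems is a good solver for real symmetric positive definite (SPD) steady problems. It is natural to ask for which BLTT systems that is enough.

Several earlier results bear on this question. Neum\"uller and Smears \cite{NS} obtain robust bounds from a sine transform in time and real SPD solves. They treat the implicit Euler scheme for parabolic equations without memory, allow time-dependent coefficients, and work with a saddle point system of twice the size. Quarter-wave sine functions also underlie the space-time formulation of Steinbach and Zank \cite{SZ}. Hon, Fung, Dong and Serra-Capizzano \cite{HFDS} propose sine transform preconditioners for the time-reversed heat equation, one of which uses only real solves. Their analysis assumes commuting blocks and allows a number of outliers proportional to $M$. For subdiffusion of one constant order, Lin, Ng and Zhi \cite{LNZ} prove size-independent bounds for a two-sided preconditioner based on a constant-coefficient operator. The recent GMRES theory of Lin, Li and Hon \cite{LLH} covers general BLTT matrices, but its preconditioner $\mathcal C_\alpha$ requires complex spatial solves and its threshold for $\alpha$ depends on the system. We know of no earlier size-independent bound with real SPD solves for general noncommuting memory terms.

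In this paper the question is answered in terms of the \emph{phase spread} $\vartheta$ of the symbol $a(z)=\sum_kA_kz^k$, defined in Assumption~\ref{ass:spread}. None of the following results assumes that the blocks commute.
\begin{itemize}
\item[(i)] If $\vartheta<\pi$, then $2N$ independent real SPD solves give a preconditioned condition number of at most $(1+O(\alpha))\sec^2(\vartheta/2)$, uniformly in $M$, $N$ and the blocks (Theorem~\ref{thm:main}). The preconditioner involves a scalar function $\varphi$, which always exists and is explicit in all our examples.
\item[(ii)] If $A_1\preceq\dots\preceq A_{N-1}\preceq0$ and $\sum_kA_k\succeq0$, then the preconditioner is computed directly from the blocks and the bound is below $2.09$ for $\alpha=1/100$ (Corollary~\ref{cor:mono}).
\item[(iii)] If the partial sums of the blocks are moments of a positive semidefinite matrix measure on $[0,1]$, then $N$ solves give the bound $\sqrt2$ (Theorem~\ref{thm:cm}).
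\item[(iv)] For systems formed from fixed scalar kernels and arbitrary positive semidefinite spatial matrices, consider additive real-solve preconditioners with subexponentially conditioned temporal factors (Definition~\ref{def:rule}). Such preconditioners can be uniformly effective if and only if $\vartheta<\pi$, and the constant in (iii) cannot be lowered (Theorem~\ref{thm:lower}).
\end{itemize}

For (i) we keep the square root congruence and the $\alpha$-scaling of \cite{LH,LLHW}, but take the square root of a scalar factor of the symbol only. The remaining factor is sectorial. We treat it by combining the use of the symmetric part \cite{P}, Toeplitz preconditioners generated by a reciprocal symbol \cite{CN}, and real preconditioners for complex symmetric matrices \cite{BBC}. Removing a phase with an analytic function is an idea from the Helson--Szeg\H{o} theorem \cite{HS}. The constant in (iii) comes from a sharp matrix inequality, Lemma~\ref{lem:key}.

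Section~\ref{sec:sym} describes the symmetrization and the assumptions, and Section~\ref{sec:pre} derives the preconditioners. Section~\ref{sec:conv} contains the convergence analysis and Section~\ref{sec:lower} the converse. Implementation and examples follow in Section~\ref{sec:impl}, and conclusions in Section~\ref{sec:concl}.

\section{Symmetrization of the BLTT system and assumptions}\label{sec:sym}
We write $\preceq$ for the order of Hermitian matrices and $\|x\|_P=(x^*Px)^{1/2}$. For a complex symmetric matrix, the entrywise real part is also the Hermitian part. Let $\mathbb D$ be the open unit disc, $Z$ the $N\times N$ lower shift, $Y$ the $N\times N$ anti-identity matrix, and $\cY=Y\otimes I_M$. The unit vectors of $\mathbb C^N$ are $e_0,\dots,e_{N-1}$.

For a scalar or matrix function $g(z)=\sum_kg_kz^k$ analytic in $\mathbb D$, put
\[
T(g)=\sum_{k=0}^{N-1}Z^k\otimes g_k .
\]
Then $T(gh)=T(g)T(h)$. If the $g_k$ are symmetric, then $\cY T(g)=T(g)^\T\cY$, with $Y$ in place of $\cY$ for scalar $g$. A \emph{symbol} of $\cA$ is any function $a$, analytic in $\mathbb D$ and with real symmetric Taylor coefficients, such that $\cA=T(a)$. Instead of \eqref{eq:system} we solve the symmetric system
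\begin{equation}\label{eq:sym}
\cY\cA\mathbf u=\cY\mathbf f .
\end{equation}
For an SPD matrix $\cP$, let $\kappa(\cP)$ be the ratio of the largest to the smallest modulus of the eigenvalues of $\cP^{-1}\cY\cA$.

\begin{lemma}[\cite{ESW}]\label{lem:minres}
If $\kappa(\cP)\le\kappa$, the residuals $\mathbf r_k=\cY(\mathbf f-\cA\mathbf u_k)$ of MINRES with preconditioner $\cP$ satisfy
\[
\|\mathbf r_k\|_{\cP^{-1}}\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lfloor k/2\rfloor}\|\mathbf r_0\|_{\cP^{-1}} .
\]
\end{lemma}

\begin{assumption}\label{ass:spread}
The matrix $\cA$ has a symbol $a$ such that $x^\T a(z)x\ne0$ for all $z\in\mathbb D$ and all real unit vectors $x$. Moreover, if $\psi_x(z)$ is the continuous argument of $x^\T a(z)x$ with $\psi_x(0)=0$, then the \emph{phase spread}
\[
\vartheta=\sup_{z\in\mathbb D}\ \sup_{x,y}\ |\psi_x(z)-\psi_y(z)|
\]
is less than $\pi$.
\end{assumption}

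The assumption limits the opening of the sector that contains the numerical range of $a(z)$. It does not restrict the direction of the sector, which may vary with $z$. The next lemma removes this direction.

\begin{lemma}\label{lem:phi}
Under Assumption~\ref{ass:spread} there is a scalar function $\varphi$, analytic and zero-free in $\mathbb D$, with real Taylor coefficients and $\varphi(0)>0$, such that $b=a/\varphi$ satisfies
\begin{equation}\label{eq:sector}
\re b(z)\succ0,\qquad \pm\im b(z)\preceq\tan(\vartheta/2)\,\re b(z),\qquad z\in\mathbb D .
\end{equation}
\end{lemma}
\begin{proof}
The function $\psi_x(z)$ is jointly continuous, harmonic in $z$, and satisfies $\psi_x(\bar z)=-\psi_x(z)$. For $\rho<1$, let $\psi^\rho$ be harmonic in $|z|<\rho$ with boundary values $\frac12(\max_x\psi_x+\min_x\psi_x)$. Then $\psi^\rho(\bar z)=-\psi^\rho(z)$, and the maximum principle gives $|\psi_x-\psi^\rho|\le\vartheta/2$ in $|z|<\rho$ for every $x$.

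The functions $\psi^\rho$ are therefore locally uniformly bounded. Along a sequence $\rho\to1$ they converge to a harmonic function $\psi$ on $\mathbb D$, which vanishes on the real axis and satisfies $|\psi_x-\psi|\le\vartheta/2$. Let $\varphi=e^g$, where $g$ is analytic with $\im g=\psi$. Then $g$ is real on the real axis, and $x^\T b(z)x$ is nonzero with argument in $[-\vartheta/2,\vartheta/2]$. This is \eqref{eq:sector}.
\end{proof}

The following stronger assumption describes completely monotone memory.

\begin{assumption}\label{ass:cm}
There is a finite measure $\mu$ on $[0,1]$, with values in the real symmetric positive semidefinite $M\times M$ matrices, such that
\[
A_0+\dots+A_n=\int_0^1t^n\,d\mu(t),\qquad 0\le n\le N-1\qquad(0^0=1).
\]
\end{assumption}

\section{The derivation of the preconditioners}\label{sec:pre}
\subsection{The preconditioner $\cP_\alpha$}
Let $\varphi$ be any function with the properties in Lemma~\ref{lem:phi}, and let $\varphi^{-1/2}$ be the analytic branch that is positive at $0$. Fix $\alpha\in(0,1/3]$ and put
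\[
r=\alpha^{1/N},\qquad W=\diag\big(r^{\,n-(N-1)/2}\big)_{n=0}^{N-1},\qquad
\mathcal V=\big(T(\varphi^{-1/2})W^{-1}\big)\otimes I_M .
\]
Write $c=b^{-1}$ and $c_r(z)=c(rz)$. We have
\[
a^{-1}=\varphi^{-1/2}c\,\varphi^{-1/2},\qquad
T(c)=(W^{-1}\otimes I_M)\,T(c_r)\,(W\otimes I_M),\qquad WY=YW^{-1}.
\]
Together with $T(\varphi^{-1/2})Y=YT(\varphi^{-1/2})^\T$, these give
\begin{equation}\label{eq:congr}
(\cY\cA)^{-1}=\mathcal V\,T(c_r)\cY\,\mathcal V^\T .
\end{equation}

It remains to replace $T(c_r)\cY$ by an SPD matrix that is cheap to apply. For $0\le l<2N$ let
\[
\zeta_l=e^{\ii\pi l/N},\qquad z_l=r\zeta_l,\qquad v_l=(\zeta_l^{-n})_{n=0}^{N-1},
\]
and for a matrix function $g$ on $\mathbb D$ define
\[
\widehat T(g)=\frac1{2N}\sum_{l=0}^{2N-1}v_lv_l^*\otimes g(z_l).
\]
With $H(z)=\re b(z)$, the preconditioner is defined through its inverse:
\begin{equation}\label{eq:Palpha}
\cP_\alpha^{-1}=\mathcal V\cQ\mathcal V^\T,\qquad \cQ=\widehat T(H^{-1}).
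\end{equation}
Each $H(z_l)$ is real SPD and $\sum_lv_lv_l^*=2NI_N$, so $\cQ\succ0$. Since $H(\bar z)=H(z)$, the $(n,m)$ block of $\cQ$ is real symmetric and depends only on $|n-m|$. Hence $\cQ$ is real and commutes with $\cY$, and $\cP_\alpha$ is real SPD.

\subsection{The preconditioner $\cP_S$}
Let $D=I_N-Z$ and $\Omega=(D^\T D)^{1/2}$. The matrix $D^\T D$ is ${\rm tridiag}(-1,2,-1)$ with its last diagonal entry replaced by $1$. Hence $\Omega=S\diag(\omega_k)_{k=1}^NS^\T$, where $S$ is orthogonal and
\[
S=\frac2{\sqrt{2N+1}}\big[\sin(n\theta_k)\big]_{n,k=1}^N,\qquad
\theta_k=\frac{(2k-1)\pi}{2N+1},\qquad \omega_k=2\sin\frac{\theta_k}2 .
\]
Under Assumption~\ref{ass:cm}, put
\[
\rho_t(\omega)=\sqrt{(1-t)^2+t^2\omega^2},\qquad
G(\omega)=\int_0^1\frac{\omega}{\rho_t(\omega)}\,d\mu(t),\qquad\omega>0 .
\]
The matrix $G(\omega)$ is real SPD because $\mu([0,1])=A_0\succ0$. We define
\begin{equation}\label{eq:PS}
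\cP_S=\int_0^1\Omega\rho_t(\Omega)^{-1}\otimes d\mu(t)
=(S\otimes I_M)\,{\rm blockdiag}\big(G(\omega_k)\big)_{k=1}^N\,(S\otimes I_M)^\T .
\end{equation}

\section{Convergence analysis}\label{sec:conv}
\subsection{Symbols with phase spread less than $\pi$}
Put $\varepsilon=2\alpha/(1-\alpha^2)$, so that $\varepsilon\le3/4$. We first bound the aliasing error $\widehat T(c)-T(c_r)$ relative to the symmetric part of $T(c_r)$. A relative bound is what makes $\alpha$ independent of the system.

\begin{lemma}\label{lem:alias}
Let $\Gamma=\frac12\big(T(c_r)+T(c_r)^*\big)$ and $\mathcal E=\widehat T(c)-T(c_r)$. Then $\Gamma\succeq0$ and
\[
|y^*\mathcal Ex|\le\varepsilon\|x\|_\Gamma\|y\|_\Gamma\qquad\text{for all }x,y\in\mathbb C^{MN}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:sector}, $c=b^{-1}$ has positive definite Hermitian part in $\mathbb D$, and $c(0)$ is real symmetric. The Riesz--Herglotz theorem, applied to the functions $x^*c(z)x$ and polarized, gives a Hermitian positive semidefinite matrix measure $\nu$ on the unit circle with
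\[
c(z)=\int\frac{1+\xi z}{1-\xi z}\,d\nu(\xi).
\]
Thus the Taylor coefficients of $c$ are $c_0=\int d\nu$ and $c_k=2\int\xi^kd\nu$ for $k\ge1$. It follows that
\[
\Gamma=\int\Gamma_\xi\otimes d\nu(\xi),\qquad \Gamma_\xi=\big[r^{|n-m|}\xi^{n-m}\big]_{n,m=0}^{N-1}.
\]
The matrix $\Gamma_\xi$ is the Toeplitz matrix of a Poisson kernel, so it is positive definite. Its diagonal entries equal $1$.

The $(n,m)$ block of $\widehat T(c)$ is the sum of $c_kr^k$ over all $k\ge0$ with $k\equiv n-m$ modulo $2N$. The terms with $k=n-m$ form $T(c_r)$. Summing the other terms gives
\[
\mathcal E=\int E_\xi\otimes d\nu(\xi),\qquad
E_\xi=\frac{2(r\xi)^{2N}}{1-(r\xi)^{2N}}\big[(r\xi)^{n-m}\big]_{n,m}
=\frac{2(r\xi)^{N+1}}{1-(r\xi)^{2N}}\,\Gamma_\xi e_0e_{N-1}^\T\Gamma_\xi .
\]
The last scalar factor has modulus at most $\varepsilon$, and $\Gamma_\xi^{1/2}e_0$ and $\Gamma_\xi^{1/2}e_{N-1}$ are unit vectors. Hence $\|\Gamma_\xi^{-1/2}E_\xi\Gamma_\xi^{-1/2}\|_2\le\varepsilon$, that is,
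\[
\begin{bmatrix}\varepsilon\Gamma_\xi&E_\xi\\E_\xi^*&\varepsilon\Gamma_\xi\end{bmatrix}\succeq0 .
\]
Taking the Kronecker product with $d\nu(\xi)$ and integrating gives the same inequality for $\Gamma$ and $\mathcal E$. The Cauchy--Schwarz inequality then gives the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:spread} hold or, more generally, let \eqref{eq:sector} hold for some $\vartheta<\pi$ and some $\varphi$ as in Lemma~\ref{lem:phi}. Let $\alpha\in(0,1/3]$ and $\varepsilon=2\alpha/(1-\alpha^2)$. Then every eigenvalue $\lambda$ of $\cP_\alpha^{-1}\cY\cA$ satisfies
\[
1-\varepsilon\le|\lambda|\le(1+\varepsilon)\sec^2(\vartheta/2).
\]
In particular, for all $M$ and $N$,
\[
\kappa(\cP_\alpha)\le\frac{1+\varepsilon}{1-\varepsilon}\sec^2(\vartheta/2).
\]
\end{theorem}
\begin{proof}
At each $z\in\mathbb D$, the real symmetric matrix $X=H^{-1/2}(\im b)H^{-1/2}$ has norm at most $\tan(\vartheta/2)$, and $H^{1/2}cH^{1/2}=(I+\ii X)^{-1}$. Therefore
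\[
\|H^{1/2}cH^{1/2}\|_2\le1,\qquad \cos^2(\vartheta/2)\,H^{-1}\preceq\re c\preceq H^{-1}.
\]
Summing over the nodes $z_l$, and using the Cauchy--Schwarz inequality for the first estimate, we obtain
\begin{equation}\label{eq:nodes}
|y^*\widehat T(c)x|\le\|x\|_\cQ\|y\|_\cQ,\qquad
\cos^2(\vartheta/2)\,\cQ\preceq\widehat T(\re c)\preceq\cQ .
\end{equation}
The Hermitian part of $\widehat T(c)$ is $\widehat T(\re c)$. Lemma~\ref{lem:alias} thus gives $(1-\varepsilon)\Gamma\preceq\widehat T(\re c)\preceq(1+\varepsilon)\Gamma$, and so
\begin{equation}\label{eq:GammaQ}
\frac{\cos^2(\vartheta/2)}{1+\varepsilon}\,\cQ\preceq\Gamma\preceq\frac1{1-\varepsilon}\,\cQ .
\end{equation}

Let $\mathcal X=\cQ^{-1/2}T(c_r)\cQ^{-1/2}$. By \eqref{eq:nodes}, Lemma~\ref{lem:alias} and \eqref{eq:GammaQ},
\[
\|\mathcal X\|_2\le1+\frac{\varepsilon}{1-\varepsilon}=\frac1{1-\varepsilon}.
\]
By \eqref{eq:GammaQ}, the Hermitian part of $\mathcal X$ is at least $\cos^2(\vartheta/2)/(1+\varepsilon)$ times the identity. The smallest singular value of $\mathcal X$ has the same lower bound.

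By \eqref{eq:congr} and \eqref{eq:Palpha}, the inverse of $\cP_\alpha^{-1}\cY\cA$ is similar to the symmetric matrix $\cQ^{-1/2}T(c_r)\cY\cQ^{-1/2}$. This matrix equals $\mathcal X\cY$, because $\cQ$ commutes with $\cY$. The moduli of its eigenvalues are therefore the singular values of $\mathcal X$.
\end{proof}

\subsection{Monotone blocks}
The hypothesis of Theorem~\ref{thm:main} can be checked on the blocks for a large class of dense systems.

\begin{corollary}\label{cor:mono}
Suppose that $A_0\succ0$,
\begin{equation}\label{eq:mono}
A_1\preceq A_2\preceq\dots\preceq A_{N-1}\preceq0,\qquad A_0+A_1+\dots+A_{N-1}\succeq0 .
\end{equation}
Then \eqref{eq:sector} holds with $a(z)=\sum_{k<N}A_kz^k$, $\varphi(z)=\sqrt{1-z^2}$ and $\vartheta=\pi/2$. Consequently $\kappa(\cP_\alpha)\le2(1+\varepsilon)/(1-\varepsilon)$. For $\alpha=1/100$ this is less than $2.09$, and $28$ MINRES iterations reduce $\|\mathbf r_k\|_{\cP_\alpha^{-1}}$ by a factor of at least $10^6$.
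\end{corollary}
\begin{proof}
Put $A_N=0$, $K=\sum_{k<N}A_k\succeq0$ and $\Delta_n=A_{n+1}-A_n\succeq0$ for $1\le n<N$. Then
\[
a(z)=K+\sum_{n=1}^{N-1}(1-z)B_n(z)\,\Delta_n,\qquad B_n(z)=\sum_{k=0}^{n-1}(n-k)z^k .
\]
Since $K+\sum_nn\Delta_n=A_0\succ0$, it suffices to show that $1/\varphi$ and each $(1-z)B_n/\varphi$ are nonzero in $\mathbb D$ with argument in $[-\pi/4,\pi/4]$. For $1/\varphi$ this follows from $\re(1-z^2)>0$.

For $0<\theta<\pi$, the classical identities of Fej\'er and Luk\'acs read
\[
\re B_n(e^{\ii\theta})=\frac n2+\frac{\sin^2(n\theta/2)}{2\sin^2(\theta/2)},\qquad
\im B_n(e^{\ii\theta})=\frac{n\sin\theta-\sin n\theta}{4\sin^2(\theta/2)}\ge0 .
\]
Thus $\re B_n\ge n/2$ on the closed disc, and $\arg B_n\in[0,\pi/2]$ on the upper semicircle. The function
\[
\arg\frac{(1-z)B_n(z)}{\varphi(z)}=\arg B_n(z)+\frac12\arg\frac{1-z}{1+z}
\]
is bounded and harmonic in $\mathbb D$. Its second term equals $-\pi/4$ on the open upper semicircle. By conjugate symmetry, its boundary values lie in $[-\pi/4,\pi/4]$ except possibly at $\pm1$. The maximum principle for bounded harmonic functions gives the same range in $\mathbb D$. Theorem~\ref{thm:main} and Lemma~\ref{lem:minres} give the remaining statements.
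\end{proof}

\begin{remark}
For negative semidefinite $A_1,\dots,A_{N-1}$, the dominance condition of \cite{LLHW} says that $\sum_kA_k\succeq c_0I$ with $c_0>0$. Corollary~\ref{cor:mono} allows $c_0=0$ and asks for monotonicity in place of commutativity. Example~\ref{ex:fail} shows that some condition beyond dominance is needed.
\end{remark}

\subsection{Completely monotone memory}
We now analyze $\cP_S$. For $t\in[0,1]$ let $R_t=I_N-tZ=(1-t)I_N+tD$. Assumption~\ref{ass:cm} says that
\begin{equation}\label{eq:Acm}
\cA=\int_0^1DR_t^{-1}\otimes d\mu(t).
\end{equation}

\begin{lemma}\label{lem:scalar}
For $t\in[0,1]$,
\[
\pm YDR_t^{-1}\preceq\Omega\rho_t(\Omega)^{-1},\qquad \pm R_t^{-1}Y\preceq\rho_t(\Omega)^{-1}.
\]
\end{lemma}
\begin{proof}
The matrices on the left are Hankel, hence symmetric. The square root is operator monotone \cite[Chapter V]{B}, so it suffices to compare the squares of the two sides. Since $D+D^\T\succeq0$, we have $R_t^\T R_t\succeq\rho_t(\Omega)^2$, and therefore
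\[
(R_t^{-1}Y)^2=(R_t^\T R_t)^{-1}\preceq\rho_t(\Omega)^{-2}.
\]
Next let $E=R_tD^{-1}=tI_N+(1-t)D^{-1}$. Since $D^{-1}+D^{-\T}\succeq0$ and $D^{-1}D^{-\T}=\Omega^{-2}$, we have $EE^\T\succeq\Omega^{-2}\rho_t(\Omega)^2$. Hence
\[
(YDR_t^{-1})^2=(EE^\T)^{-1}\preceq\Omega^2\rho_t(\Omega)^{-2}.\qedhere
\]
\end{proof}

In the next two lemmas, $\mu$ consists of finitely many masses $K_j\succeq0$ at points $t_j\in(0,1)$, with $\sum_jK_j\succ0$. We put
\[
F(s)=\sum_j\frac{s}{1-t_j+t_js}\,K_j ,
\]
so that $\cA$ has the symbol $F(1-z)$. The first lemma is a matrix form of the classical fact that the reciprocal of a complete Bernstein function is a Stieltjes function \cite{SSV}.

\begin{lemma}\label{lem:dual}
There are finitely many $\tilde t_l\in[0,1]$ and real symmetric $\widetilde K_l\succeq0$ such that
\[
F(s)^{-1}=\sum_l\frac1{1-\tilde t_l+\tilde t_ls}\,\widetilde K_l .
\]
\end{lemma}
\begin{proof}
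After a congruence we may assume $\sum_jK_j=I$. Stack the matrices $K_j^{1/2}$ into a matrix $U$ with orthonormal columns, and let $\Theta={\rm blockdiag}(t_jI_M)$. Then $0\prec\Theta\prec I$ and
\[
F(s)=s\,U^\T\big(I+(s-1)\Theta\big)^{-1}U .
\]
Complete $U$ to an orthogonal matrix. In this basis $\Theta$ has blocks $\Theta_{11},\Theta_{12},\Theta_{21},\Theta_{22}$, and the completion can be chosen so that $\Theta_{22}=\diag(\tilde t_l)$ with $0<\tilde t_l<1$. Let $w_l$ be the columns of $\Theta_{12}$. The Schur complement formula gives
\[
F(s)^{-1}=\Theta_{11}+\frac{I-\Theta_{11}}s-\sum_l\frac{(s-1)^2}{s(1-\tilde t_l+\tilde t_ls)}\,w_lw_l^\T .
\]
Insert the partial fraction expansion
\[
-\frac{(s-1)^2}{s(1-t+ts)}=-\frac1t-\frac1{(1-t)s}+\frac1{t(1-t)(1-t+ts)} .
\]
The constant term of $F^{-1}$ becomes $\Theta_{11}-\Theta_{12}\Theta_{22}^{-1}\Theta_{21}$, and the coefficient of $1/s$ becomes $I-\Theta_{11}-\Theta_{12}(I-\Theta_{22})^{-1}\Theta_{21}$. These are Schur complements of $\Theta$ and $I-\Theta$, so they are positive definite. They give the terms with $\tilde t=0$ and $\tilde t=1$. The remaining coefficients are $w_lw_l^\T/(\tilde t_l(1-\tilde t_l))\succeq0$.
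\end{proof}

Lemmas~\ref{lem:scalar} and \ref{lem:dual} bound $\cY\cA$ and its inverse by two different matrices. The following inequality compares them. It is an equality for $F(s)=2sK/(1+s)$ and $\omega=1$.

\begin{lemma}\label{lem:key}
For $\omega>0$, the matrix $\widetilde G(\omega)=\sum_l\widetilde K_l/\rho_{\tilde t_l}(\omega)$ satisfies
\[
\widetilde G(\omega)\preceq\sqrt2\,G(\omega)^{-1}.
\]
\end{lemma}
\begin{proof}
For $x\in(-\pi/2,\pi/2)$ define $\beta\in(-\pi/4,\pi/4)$ by $\sqrt2\sin\beta=\sin x$, and let $h=\cos\beta$. Then $\cos2\beta=\cos^2x=2h^2-1$. Write $\langle\cdot\rangle$ for the mean over $x$. For $p,q\ge0$, not both zero, put
\[
\sigma_{p,q}=\re\frac1{pe^{-\ii\beta}+qe^{\ii\beta}}=\frac{(p+q)h}{p^2+q^2+2pq\cos^2x}>0 .
\]
The elementary formula $\langle(\gamma_1+\gamma_2\cos^2x)^{-1}\rangle=(\gamma_1(\gamma_1+\gamma_2))^{-1/2}$, valid for $\gamma_1>0$ and $\gamma_2\ge0$, gives
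\begin{equation}\label{eq:mean1}
\langle h^{-1}\sigma_{p,q}\rangle=(p^2+q^2)^{-1/2},\qquad\langle h^{-2}\rangle=\sqrt2 .
\end{equation}
Suppose that $p^2+q^2=1$, and let $u=p+q\in[1,\sqrt2]$. Then $2pq=u^2-1$, and
\begin{equation}\label{eq:mean2}
\langle h^{-1}\sigma_{p,q}^{-1}\rangle
=\Big\langle\frac{2-u^2}{uh^2}+\frac{2(u^2-1)}u\Big\rangle
=\sqrt2+\frac{(2-\sqrt2)(u-1)(u-\sqrt2)}u\le\sqrt2 .
\end{equation}

Now let $\Phi=e^{-\ii\beta}F(\omega e^{2\ii\beta})$. By Lemma~\ref{lem:dual},
\[
\re(\Phi^{-1})=\sum_l\sigma_{1-\tilde t_l,\,\tilde t_l\omega}\,\widetilde K_l ,
\]
so \eqref{eq:mean1} yields $\widetilde G(\omega)=\langle h^{-1}\re(\Phi^{-1})\rangle$. On the other hand, set
\[
(p_j,q_j)=\frac{(1-t_j,\ t_j\omega)}{\rho_{t_j}(\omega)},\qquad
\sigma_j=\sigma_{p_j,q_j},\qquad G_j=\frac{\omega K_j}{\rho_{t_j}(\omega)} .
\]
Then $p_j^2+q_j^2=1$, $\sum_jG_j=G:=G(\omega)$, and $\re\Phi=\sum_j\sigma_jG_j\succ0$. We have
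\[
\re(\Phi^{-1})=\big(\re\Phi+\im\Phi\,(\re\Phi)^{-1}\im\Phi\big)^{-1}
\preceq(\re\Phi)^{-1}\preceq G^{-1}\Big(\sum_j\sigma_j^{-1}G_j\Big)G^{-1}.
\]
The last step follows by taking a Schur complement in
\[
\sum_j\begin{bmatrix}\sigma_j&1\\1&\sigma_j^{-1}\end{bmatrix}\otimes G_j\succeq0 .
\]
Multiply by $h^{-1}$, take the mean and use \eqref{eq:mean2}. The result is $\widetilde G(\omega)\preceq\sqrt2\,G^{-1}GG^{-1}$.
\end{proof}

\begin{theorem}\label{thm:cm}
Under Assumption~\ref{ass:cm}, with $A_0\succ0$, the spectrum of $\cP_S^{-1}\cY\cA$ lies in
\[
\big[-1,-1/\sqrt2\,\big]\cup\big[1/\sqrt2,1\big]
\]
for all $M$ and $N$. Hence $\kappa(\cP_S)\le\sqrt2$, and MINRES satisfies
\[
\|\mathbf r_k\|_{\cP_S^{-1}}\le2\,(3-2\sqrt2)^{\lfloor k/2\rfloor}\|\mathbf r_0\|_{\cP_S^{-1}} .
\]
\end{theorem}
\begin{proof}
Suppose first that $\mu$ is finitely supported in $(0,1)$. By \eqref{eq:Acm} and Lemma~\ref{lem:scalar}, $\pm\cY\cA\preceq\cP_S$. So all eigenvalues have modulus at most $1$.

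Lemma~\ref{lem:dual} with $s=1-z$ gives $\cA^{-1}=\sum_lR_{\tilde t_l}^{-1}\otimes\widetilde K_l$. By Lemmas~\ref{lem:scalar} and \ref{lem:key},
\[
\pm(\cY\cA)^{-1}\preceq\sum_l\rho_{\tilde t_l}(\Omega)^{-1}\otimes\widetilde K_l
=(S\otimes I_M)\,{\rm blockdiag}\big(\widetilde G(\omega_k)\big)\,(S\otimes I_M)^\T
\preceq\sqrt2\,\cP_S^{-1}.
\]
So all eigenvalues have modulus at least $1/\sqrt2$.

For general $\mu$, partition $[0,1]$ into short intervals and move the mass of each to its midpoint. The integrands in \eqref{eq:PS} and \eqref{eq:Acm} are continuous in $t$. The resulting matrices therefore converge to $\cP_S\succ0$ and $\cA$ as the partition is refined, and the eigenvalue bounds pass to the limit. Lemma~\ref{lem:minres} gives the residual bound.
\end{proof}

\section{Necessity of the phase condition}\label{sec:lower}
Fix scalar kernels $\phi_1,\dots,\phi_J$ that are analytic and zero-free in $\mathbb D$, have real Taylor coefficients, and satisfy $\phi_j(0)>0$. Consider all systems
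\begin{equation}\label{eq:cone}
\cA=\sum_{j=1}^JT(\phi_j)\otimes K_j,\qquad K_j\succeq0\ \text{real symmetric},\qquad\sum_jK_j\succ0,
\end{equation}
of any block size $M$. The phase spread of the kernels is
\[
\vartheta=\max_{i,j}\ \sup_{z\in\mathbb D}\ |\arg\phi_i(z)-\arg\phi_j(z)|,
\]
where the arguments are continuous and vanish at $0$.

\begin{definition}\label{def:rule}
A \emph{real-solve rule} of order $N$ assigns to each system \eqref{eq:cone} the preconditioner with inverse
\[
\cP^{-1}=\sum_lX_l\otimes\Big(\sum_jc_{jl}K_j\Big)^{-1}.
\]
Here the sum is finite but arbitrarily long, the real $N\times N$ matrices $X_l\succeq0$ satisfy $\sum_lX_l\succ0$, and $c_{jl}>0$. Neither $X_l$ nor $c_{jl}$ depends on $K_1,\dots,K_J$. The \emph{temporal factors} of the rule are $P_j=(\sum_lX_l/c_{jl})^{-1}$. A sequence of rules, one for each $N$, is \emph{tame} if $\log\max_j\cond(P_j)=o(N)$.

Let $\kappa_N$ be the supremum of $\kappa(\cP)$ over all systems \eqref{eq:cone}, and let $\kappa^*$ be the infimum of $\liminf_{N\to\infty}\kappa_N$ over all tame sequences.
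\end{definition}

Tameness excludes an artificial way of improving $\kappa$. The choice $\cP=\diag(\rho^{2n-N+1})_{n=0}^{N-1}\otimes A_0$ replaces $a(z)$ by $a(\rho z)$, so $\kappa(\cP)\to1$ as $\rho\to0$. But it measures the error in a norm that gives exponentially small weight to late times.

\begin{theorem}\label{thm:lower}
For the systems \eqref{eq:cone} and the rules of Definition~\ref{def:rule}, the following hold.
\begin{itemize}
\item[(a)] If $\vartheta\ge\pi$, then $\kappa^*=\infty$.
\item[(b)] If $\vartheta<\pi$, then $\sec(\vartheta/2)\le\kappa^*\le\sec^2(\vartheta/2)$.
\item[(c)] If each $\phi_j$ has the form $\int_0^1\frac{1-z}{1-tz}\,d\mu_j(t)$ with a finite positive measure $\mu_j$, and the kernels include $1$ and $1-z$, then $\kappa^*=\sqrt2$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} There is nothing to prove if $\vartheta=0$. Otherwise let $0<\theta<\min\{\vartheta,\pi\}$. We show that every tame sequence has $\liminf\kappa_N\ge\sec(\theta/2)$.

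By continuity, after relabelling the kernels, there are $\zeta\in\mathbb D$ and $\lambda>0$ with $\phi_1(\zeta)=\lambda e^{\ii\theta}\phi_2(\zeta)$. Take $M=3$ and
\[
K_1=\diag(1,1,0),\qquad K_2=\diag(0,\lambda,1),\qquad K_j=0\quad(j>2).
\]
Write $T_j=T(\phi_j)$. The system splits into $YT_1$, $Y(T_1+\lambda T_2)$ and $YT_2$. Their preconditioners are $P_1$, $P$ and $P_2$, where $P^{-1}=\sum_lX_l/(c_{1l}+\lambda c_{2l})$. Let $m_-$ and $m_+$ be the smallest and largest moduli of the eigenvalues of the whole preconditioned system.

For positive numbers $d_l$,
\[
u^*\Big(\sum_lX_l/d_l\Big)^{-1}u=\min\Big\{\sum_ld_l\|y_l\|_2^2:\ \sum_lX_l^{1/2}y_l=u\Big\}.
\]
The minimum of a sum is at least the sum of the minima, so $P\succeq P_1+\lambda P_2$. Put $\eta=e^{-\ii\theta/2}$. For all complex $u,v$ we then have
\begin{equation}\label{eq:rot}
|v^*Y(\eta T_1+\bar\eta\lambda T_2)u|
\le m_+\big(\|u\|_{P_1}\|v\|_{P_1}+\lambda\|u\|_{P_2}\|v\|_{P_2}\big)
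\le m_+\|u\|_P\|v\|_P .
\end{equation}

The choice of $\zeta$ and $\lambda$ gives
\[
\phi_1+\lambda\phi_2=\cos(\theta/2)\,(\eta\phi_1+\bar\eta\lambda\phi_2)+(z-\zeta)\,q(z),
\]
where $q$ is analytic in $\mathbb D$ and independent of $N$. We test with $u=(\zeta^{N-1},\dots,\zeta,1)^\T$, the usual approximate eigenvector of a triangular Toeplitz matrix \cite{RT}. It satisfies $(Z-\zeta I)u=-\zeta^Ne_0$ and $\|u\|_2\ge1$. By \eqref{eq:rot},
\[
m_-\|u\|_P\le\|Y(T_1+\lambda T_2)u\|_{P^{-1}}
\le\cos(\theta/2)\,m_+\|u\|_P+\frac{|\zeta|^N\|T(q)e_0\|_2}{\sqrt{\lambda_{\min}(P)}} .
\]
Moreover $\phi_1(0)\le\|T_1\|_2\le m_+\|P_1\|_2$, so
\[
\|u\|_P^2\ge\lambda_{\min}(P)\ge\lambda_{\min}(P_1)\ge\frac{\phi_1(0)}{m_+\cond(P_1)} .
\]
Dividing by $m_+\|u\|_P$, we obtain
\[
\frac1{\kappa_N}\le\frac{m_-}{m_+}\le\cos(\theta/2)+\frac{|\zeta|^N\,\|T(q)e_0\|_2\,\cond(P_1)}{\phi_1(0)} .
\]
The Taylor coefficients of $q$ grow subexponentially because $q$ is analytic in $\mathbb D$. By tameness the last term tends to $0$. Letting $\theta\to\min\{\vartheta,\pi\}$ proves (a) and the lower bound in (b). The kernels $1$ and $1-z$ have spread $\pi/2$, which gives the lower bound in (c).

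\emph{Upper bound in} (b). Apply the proof of Lemma~\ref{lem:phi} to the functions $\arg\phi_j$. It gives a single $\varphi$ with $|\arg(\phi_j/\varphi)|\le\vartheta/2$ for all $j$, so \eqref{eq:sector} holds for every system \eqref{eq:cone}. The preconditioner $\cP_\alpha$ is then the rule with
\[
X_l=\frac1{2N}\,V\re(v_lv_l^*)V^\T,\qquad V=T(\varphi^{-1/2})W^{-1},\qquad
c_{jl}=\re\frac{\phi_j(z_l)}{\varphi(z_l)} .
\]
By Harnack's inequality,
\[
\cond(P_j)\le\cond(V)^2\Big(\frac{1+r}{1-r}\Big)^2 .
\]
For fixed $\alpha$ we have $\cond(W)\le1/\alpha$ and $(1-r)^{-1}=O(N)$. Also $\log\cond T(\varphi^{-1/2})=o(N)$, since $\varphi^{\pm1/2}$ are analytic in $\mathbb D$. So the sequence is tame. Apply Theorem~\ref{thm:main} and let $\alpha\to0$.

\emph{Upper bound in} (c). Assumption~\ref{ass:cm} holds with $\mu=\sum_j\mu_jK_j$. The preconditioner $\cP_S$ is the rule with $X_k=s_ks_k^\T$, where $s_k$ is the $k$th column of $S$, and
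\[
c_{jk}=\int_0^1\frac{\omega_k}{\rho_t(\omega_k)}\,d\mu_j(t).
\]
The function $\omega/\rho_t(\omega)$ is nondecreasing in $\omega$, and $1/\rho_t(\omega)$ is nonincreasing. Hence $\cond(P_j)\le\omega_N/\omega_1\le2N+1$. So the sequence is tame, and Theorem~\ref{thm:cm} applies.
\end{proof}

\section{Implementation and examples}\label{sec:impl}
\subsection{Implementation}
The product $\cP_\alpha^{-1}\mathbf y$ is computed as follows.

\noindent\textbf{Step 1.} Form $\mathcal V^\T\mathbf y$, pad it with zeros to $2N$ time levels, and apply a fast Fourier transform in time.

\noindent\textbf{Step 2.} Solve with the real SPD matrices $H(z_l)=\re\big(a(z_l)/\varphi(z_l)\big)$, independently for each $l$.

\noindent\textbf{Step 3.} Transform back, keep the first $N$ time levels, and multiply by $\mathcal V$.

Steps 1 and 3 cost $O(MN\log N)$ operations. By conjugate symmetry, Step 2 consists of $2N$ real solves with $N+1$ matrices. Under \eqref{eq:mono} these matrices are linear combinations of the blocks, and one Fourier transform per nonzero position produces all of them. The product $\cP_S^{-1}\mathbf y$ needs two fast sine transforms and $N$ real solves.

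The solves need not be exact. Suppose that each spatial inverse $H^{-1}$ is replaced by a real symmetric matrix $B$ with $c_1H^{-1}\preceq B\preceq c_2H^{-1}$, using the same $B$ at conjugate nodes. Then $\cP^{-1}$ changes by the same factors, and the bounds on $\kappa$ are multiplied by $c_2/c_1$. Multigrid cycles or constant-coefficient approximations can be used in this way.

\subsection{Examples}
\begin{example}[Heterogeneous memory]
After discretization in space, consider
\[
\sum_j\int_0^tk_j(t-s)\,K_ju'(s)\,ds+Ku(t)=f(t),\qquad K_j\succeq0,\quad K\succ0,
\]
with any number of locally integrable kernels $k_j$. This includes subdiffusion with a different order on each element and quasi-static viscoelasticity with several materials. The L1 scheme with step $\tau$ gives
\[
A_0+\dots+A_n=K+\sum_j\Big(\frac1\tau\int_{n\tau}^{(n+1)\tau}k_j(t)\,dt\Big)K_j .
\]
If the $k_j$ are nonnegative, nonincreasing and convex, then \eqref{eq:mono} holds and Corollary~\ref{cor:mono} applies.

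Suppose that the $k_j$ are completely monotone, that is, $k_j(t)=\int e^{-\xi t}\,dm_j(\xi)$ with positive measures $m_j$. Then the mean above equals
\[
\int(e^{-\tau\xi})^n\,\frac{1-e^{-\tau\xi}}{\tau\xi}\,dm_j(\xi),
\]
so Assumption~\ref{ass:cm} holds. By Theorem~\ref{thm:cm}, $18$ iterations reduce $\|\mathbf r_k\|_{\cP_S^{-1}}$ by a factor of at least $10^6$, whatever the mesh, the step size, the kernels and the coefficient contrast.
\end{example}

\begin{example}[Convolution quadrature]
Let $\delta(z)$ be the generating quotient of a multistep method \cite{L}. Assume that $\delta$ is analytic and zero-free in $\mathbb D$ with $|\arg\delta|\le\vartheta_0$. One has $\vartheta_0=\pi/2$ for A-stable methods and $\vartheta_0<\pi$ for the backward differentiation formulas up to order six. Consider
\[
a(z)=\sum_j\big(\delta(z)/\tau\big)^{\gamma_j}K_j,\qquad 0\le\gamma_j\le\gamma,\qquad\gamma\vartheta_0<\pi,
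\]
with $K_j$ as in \eqref{eq:cone}. Then \eqref{eq:sector} holds with $\varphi=\delta^{\gamma/2}$ and $\vartheta=\gamma\vartheta_0$. For A-stable methods, Theorem~\ref{thm:main} thus covers every mixture of orders up to any $\gamma<2$.
\end{example}

\begin{example}[Systems for which no tame rule works]\label{ex:fail}
The implicit leap-frog scheme for the wave equation has the kernels $(1-z)^2$ and $1+z^2$. Their ratio tends to $-1$ as $z\to e^{\ii\pi/3}$. Hence $\vartheta\ge\pi$ and $\kappa^*=\infty$.

Next take $\phi_1=1+d-z^k$ and $\phi_2=1+d-z^{k+1}$ with $d>0$. The blocks are strictly dominant in the sense of \cite{LLHW}, since
\[
A_0-\sum_{i\ge1}|A_i|=d(K_1+K_2)\succ0 .
\]
At $z=e^{4\pi\ii/(2k+1)}$, the two arguments differ by an angle that tends to $\pi-2\pi/(2k+1)$ as $d\to0$. By Theorem~\ref{thm:lower},
\[
\liminf_{d\to0}\kappa^*\ge\frac1{\sin(\pi/(2k+1))},
\]
which is unbounded in $k$. So block diagonal dominance alone gives no uniform bound for tame rules.
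\end{example}

\section{Conclusions}\label{sec:concl}
For BLTT systems with symmetric blocks and phase spread less than $\pi$, one round of real SPD solves per iteration gives MINRES a rate independent of the system size, without commutativity and with a fixed $\alpha$. Within the class of tame real-solve rules, the phase condition is also necessary. For completely monotone memory, the optimal condition number in that class is $\sqrt2$.

For general kernels we have located the optimal constant only between $\sec(\vartheta/2)$ and $\sec^2(\vartheta/2)$. The lower bound does not apply to methods that use complex or indefinite solves, or several dependent rounds of solves. All results concern exact arithmetic and the norm that MINRES minimizes, and no numerical experiments are reported.

\end{document}
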